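# The Weakest Pointwise Constraint Qualifications and the Strongest First-Order Optimality Condition for Cardinality-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly what the first derivatives at a feasible point imply about the tangent cone and about local optimality. The setting is a continuously differentiable program with one cardinality constraint and sign constraints on any subset of the variables. The tangent cones of all programs with prescribed constraint gradients are precisely the closed cones between an explicit least cone and the linearization cone. This yields the weakest conditions on these gradients that guarantee the Abadie condition, the Guignard condition, or M-stationarity of local minimizers. It also yields a necessary optimality condition that needs no constraint qualification and cannot be strengthened using first derivatives at the point alone. Under sign constraints, this condition can be strictly stronger than the Fritz John conditions on all branches. We characterize the finite unions of polyhedral cones for which our formula is valid, and show that a least tangent cone need not exist once two complementarity pairs are biactive.

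**Key Words:** Cardinality constraints, tangent cones, pointwise constraint qualifications, Fritz John conditions, complementarity constraints.

## 1 Introduction

We study the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad x_i\ge 0\ (i\in P),\quad \|x\|_0\le\kappa. \tag{1}$$

The functions $f$, $g$ and $h=(h_1,\dots,h_p)$ are continuously differentiable on $\mathbb R^n$, and $\|x\|_0$ counts the nonzero entries of $x$. We assume $1\le\kappa<n$. The set $P\subseteq\{1,\dots,n\}$ is arbitrary. It is empty in subset selection and contains all indices in portfolio models without short sales.

Burdakov, Kanzow and Schwartz [4] replace the cardinality constraint by

$$e^Ty\ge n-\kappa,\qquad 0\le y\le e,\qquad x_iy_i=0\quad(i=1,\dots,n). \tag{2}$$

Červinka, Kanzow and Schwartz [5] prove that this reformulation has KKT multipliers under much milder assumptions than a general mathematical program with complementarity constraints (MPCC). They close by asking about assumptions that also involve the objective function.

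Many constraint qualifications now apply to (1). Some use the functions on a whole neighborhood of the point, such as constant rank and sequential conditions [5, 9, 19]. Others are *pointwise*: they use only the derivatives at the point. These include CC-LICQ and CC-MFCQ [4, 5], Mangasarian–Fromovitz conditions on the branches of the feasible set [14, 15], the absence of nonzero abnormal multipliers [6], and Gfrerer's directional version of that condition [7]. All of these are sufficient conditions. The Guignard condition is exact for fixed constraint functions, in the sense of Gould and Tolle [8], but checking it requires knowledge of the tangent cone.

We give the exact pointwise theory. Let $x^*$ be feasible with support $I$. Let $A$ be the Jacobian at $x^*$ of the active components of $g$, and let $B:=h'(x^*)$. Put

$$C:=\{d\mid d_i\ge0\ (i\in P\setminus I)\},\qquad J(d):=I\cup\operatorname{supp}d .$$

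The linearization cone of (1) is

$$\mathcal L=\{d\in C\mid Ad\le0,\ Bd=0,\ |J(d)|\le\kappa\}. \tag{3}$$

Set $\mathcal R:=\{0\}$ if $BC\neq\mathbb R^p$, and otherwise

$$\mathcal R:=\{0\}\cup\operatorname{cl}\{d\in C\mid Ad<0,\ Bd=0,\ |J(d)|+p-\operatorname{rank}B_{J(d)}\le\kappa\}. \tag{4}$$

Thus a direction must keep one nonzero entry in reserve for each unit of rank that its columns lack. Our main results are as follows.

* As $g,h$ range over all $C^1$ functions with these first-order data, the tangent cone of (1) at $x^*$ ranges over exactly the closed cones $T$ with $\mathcal R\subseteq T\subseteq\mathcal L$ (Theorems 3.7 and 3.10).
* The point $x^*$ is a local minimizer of some program with these data and $\nabla f(x^*)=c$ if and only if $c^Td\ge0$ on $\mathcal R$ (Theorem 4.1). This settles the question from [5] for assumptions on first derivatives at the point.
* Suppose that no component of $g$ is active and $BC=\mathbb R^p$. Compare the unused cardinality $s=\kappa-|I|$ with the rank defect $\delta=p-\operatorname{rank}B_I$. The strongest necessary condition is void if $s<\delta$ and is M-stationarity if $s=\delta$. If $s>\delta$, it is the KKT system of the problem without the cardinality constraint (Theorem 4.3).

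These statements concern pointwise information only. They do not supersede results that use linearity of the constraints or constant rank on a neighborhood.

For $P=\emptyset$, the directions in $\mathcal R$ are tangent by the classical theory applied to each branch, and the contribution is that nothing more can be said. Sign constraints change the picture. A direction can then be tangent for all $g,h$ even though no branch containing it satisfies a Mangasarian–Fromovitz condition. The higher-order terms decide which branch carries the feasible points.

The proof therefore uses an open mapping theorem on a union of branches. Its wall-crossing step is related to arguments for coherently oriented piecewise affine maps [18] and for stable intersections in tropical geometry [11]. The passage from linear to nonlinear maps is the usual variational argument, cf. [1].

Section 2 fixes the setting. Section 3 determines the possible tangent cones, and Section 4 derives the optimality conditions. Section 5 treats several cardinality constraints and MPCCs, and gives a converse to the separability argument of [5].

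*Notation:* $e$ is the vector of ones and $e_i$ is a unit vector. The matrix $B_S$ consists of the columns of $B$ indexed by $S$, and $\mathbb R^S$ is the subspace of vectors supported in $S$. Vector inequalities are componentwise, and $Ad<0$ is vacuous if $A$ has no rows. Cones contain the origin but need not be convex. The polar of a cone $T$ is $T^\circ:=\{v\mid v^Td\le0\ \forall d\in T\}$.

## 2 Preliminaries

It is useful to work in a more general setting. Let $K=K_1\cup\dots\cup K_r\subseteq\mathbb R^n$ be a union of polyhedral convex cones, called *pieces*. Consider the program

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X:=\{x\in K\mid g(x)\le0,\ h(x)=0\} \tag{5}$$

at the origin, with inactive inequalities omitted.

**Definition 2.1** *Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$.*

*(a) A* realization *of $(A,B)$ is a pair of $C^1$ maps $g,h$ with $g(0)=0$, $h(0)=0$, $g'(0)=A$ and $h'(0)=B$.*

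*(b) A vector $c$ is* admissible *if the origin is a local minimizer of (5) for some realization and some $C^1$ function $f$ with $\nabla f(0)=c$.*

For fixed $K$, every necessary optimality condition that depends only on $(c,A,B)$ holds for all admissible $c$. Admissibility is therefore the strongest such condition, and our task is to make it explicit.

The tangent cone $\mathcal T_X(x)$ consists of the limits of sequences $(x^k-x)/t_k$ with $x^k\in X$ and $t_k\downarrow0$. It is closed. If the origin is a local minimizer, then $-\nabla f(0)\in\mathcal T_X(0)^\circ$. Put

$$\mathcal L_j:=\{d\in K_j\mid Ad\le0,\ Bd=0\},\qquad \mathcal L:=\bigcup_j\mathcal L_j .$$

Then $\mathcal T_{X\cap K_j}(0)\subseteq\mathcal L_j$, and hence $\mathcal T_X(0)\subseteq\mathcal L$. As is customary for disjunctive programs [6], the *Abadie condition* means $\mathcal T_X(0)=\mathcal L$, and the *Guignard condition* means $\mathcal T_X(0)^\circ=\mathcal L^\circ$.

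We use the theorems of Farkas and Motzkin in the following form, see [12].

**Lemma 2.2** *Let $Q$ be a polyhedral convex cone.*

*(a) We have $c^Td\ge0$ for all $d\in Q$ with $Ad\le0$, $Bd=0$ if and only if there are $\lambda\ge0$ and $\mu$ with $(c+A^T\lambda+B^T\mu)^Td\ge0$ on $Q$.*

*(b) If no $d\in Q$ satisfies $Ad<0$, $Bd=0$, then there are $\lambda\ge0$, $\lambda\ne0$, and $\mu$ with $\lambda^TAd+\mu^TBd\ge0$ on $Q$.*

Problem (1) fits this setting. For $S\supseteq I$ define

$$C_S:=C\cap\mathbb R^S,\qquad \mathcal L_S:=\{d\in C_S\mid Ad\le0,\ Bd=0\}.$$

A *branch* is a set $S\supseteq I$ with $|S|=\kappa$. A point $x$ near $x^*$ satisfies the sign and cardinality constraints if and only if $x-x^*$ belongs to the *sparse cone*

$$K=\{d\in C\mid |J(d)|\le\kappa\}=\bigcup_{S\text{ a branch}}C_S. \tag{6}$$

After a translation, (1) is thus locally of the form (5), and $\mathcal L$ is given by (3).

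## 3 Tangent Cones and Pointwise Constraint Qualifications

### 3.1 Derivation of the Least Tangent Cone

We first isolate the property of the sparse cone on which the theory rests.

**Definition 3.1** *The cone $K$ satisfies the* linear minimum principle (LMP) *if the following holds. Whenever a linear function $\ell$ has a local minimizer $y$ on $K$, and $\ell$ is not constant on any neighborhood of $y$ in $K$, then $\ell\ge0$ on all of $K$.*

**Proposition 3.2** *LMP holds for polyhedral convex cones, for finite unions of subspaces, and for the sparse cone (6).*

**Proof:** Let $y$ be a local minimizer of $\ell$. On a convex cone, $y$ is a global minimizer, so $\ell\ge0$. On a union of subspaces, $\ell$ vanishes on each subspace containing $y$, so it is constant near $y$.

Now let $K$ be the sparse cone. If $|J(y)|=\kappa$, then $K$ coincides with $\mathbb R^{J(y)}$ near $y$, and again $\ell$ is constant near $y$. If $|J(y)|<\kappa$, then for small $\tau>0$ we have $y+\tau e_i\in K$ for all $i$, and $y-\tau e_i\in K$ for all $i\notin P\setminus I$. These directions generate $C$. Hence $\ell\ge0$ on $C\supseteq K$. $\square$

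**Definition 3.3** *The piece $K_j$ is* regular *for $(A,B)$ if*

*(R1) $B(\operatorname{conv}K)=\mathbb R^p$;*

*(R2) $B(\operatorname{span}K_j)=\mathbb R^p$;*

*(R3) some $d\in K_j$ satisfies $Ad<0$ and $Bd=0$.*

*We put $\mathcal R:=\{0\}\cup\bigcup\{\mathcal L_j\mid K_j\text{ regular}\}$.*

Robinson's constraint qualification [17] on $K_j$ consists of (R3) and $BK_j=\mathbb R^p$. Regularity asks for less. The piece only has to supply full rank, while the signs needed for surjectivity may come from anywhere in $K$.

Let $K^\#$ be the union of the pieces that satisfy (R2). The next lemma is the key step.

**Lemma 3.4** *Assume LMP and (R1). Then there is $\gamma>0$ such that, for all $x\in K^\#$ and $b\in\mathbb R^p$, some $z\in\mathcal T_{K^\#}(x)$ satisfies $Bz=b$ and $\|z\|\le\gamma\|b\|$.*

**Proof:** We may assume $p\ge1$. Fix $x\in K^\#$ and put $W:=B\,\mathcal T_{K^\#}(x)$. This is the union of the polyhedral cones $B\,\mathcal T_{K_j}(x)$ over the pieces that contain $x$ and satisfy (R2). Each of these cones has dimension $p$, because $\mathcal T_{K_j}(x)=K_j+\mathbb Rx$ has the same span as $K_j$.

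Suppose that $W\neq\mathbb R^p$. The facet hyperplanes of these cones cut $\mathbb R^p$ into chambers, and $W$ is the union of some, but not all, closed chambers. Hence there are two chambers with a common wall, of which exactly one lies in $W$. This gives a vector $\mu\neq0$ and a nonempty relatively open set $O\subseteq\mu^\perp$ such that $W$ coincides with $\{b\mid\mu^Tb\ge0\}$ near every point of $O$. For $p=1$, we have $O=\{0\}$.

A subspace other than $\mathbb R^p$ and $\mu^\perp$ meets $\mu^\perp$ in a proper subspace of $\mu^\perp$. We can therefore choose $b\in O$ such that, for every $j$,

$$b\in B(\operatorname{span}K_j)\quad\Longrightarrow\quad B(\operatorname{span}K_j)\in\{\mathbb R^p,\mu^\perp\}. \tag{7}$$

Take $z\in\mathcal T_{K^\#}(x)$ with $Bz=b$. Put $y:=x+\varepsilon z$, with $\varepsilon>0$ so small that $y\in K^\#$ and every piece containing $y$ also contains $x$. Let $\ell(u):=\mu^TBu$, and note that $\ell(y)=\ell(x)$.

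We claim that $y$ is a local minimizer of $\ell$ on all of $K$. Only the pieces $K_j$ containing $y$ matter.

* If $K_j$ violates (R2), then $z\in\operatorname{span}K_j$, so (7) gives $B(\operatorname{span}K_j)=\mu^\perp$. Thus $\ell$ vanishes on $K_j$.
* If $K_j$ satisfies (R2) and $u\in K_j$ is close to $y$, then $B(u-x)/\varepsilon$ lies in $W$ and is close to $b$. Thus $\ell(u)\ge\ell(x)=\ell(y)$.

This proves the claim. Moreover, $y$ lies in a piece satisfying (R2). The function $\ell$ is not constant on this convex piece, so it is not constant near $y$. By LMP, $\mu^TBu\ge0$ on $K$ and hence on $\operatorname{conv}K$. This contradicts (R1). Therefore $W=\mathbb R^p$.

It remains to bound $z$. For a polyhedral convex cone $Q$, Hoffman's error bound gives a constant $\gamma_Q>0$ such that each $b\in BQ$ has a preimage in $Q$ of norm at most $\gamma_Q\|b\|$. Only finitely many cones $Q=\mathcal T_{K_j}(x)$ occur as $j$ and $x$ vary. Let $\gamma$ be the largest of their constants. $\square$

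**Lemma 3.5** *Assume LMP and (R1), and let $(g,h)$ be a realization. For all $x\in K^\#$ and $b\in\mathbb R^p$ of sufficiently small norm, there is $y\in K^\#$ with*

$$h(y)=b,\qquad\|y-x\|\le3\gamma\|h(x)-b\| .$$

**Proof:** Let $y$ minimize the coercive function

$$\varphi(u):=\|h(u)-b\|+\frac{\|u-x\|}{3\gamma}$$

over the closed set $K^\#$. The inequality $\varphi(y)\le\varphi(x)$ gives the asserted bound on $\|y-x\|$. For small $x$ and $b$, it follows that $\|h'(y)-B\|\le1/(2\gamma)$.

Suppose that $v:=h(y)-b\neq0$. By Lemma 3.4, there is $z\in\mathcal T_{K^\#}(y)$ with $Bz=-v$ and $\|z\|\le\gamma\|v\|$. Since the pieces are polyhedral, $y+\tau z\in K^\#$ for small $\tau>0$. But

$$\varphi(y+\tau z)\le\varphi(y)-\tau\|v\|\left(1-\tfrac12-\tfrac13\right)+o(\tau),$$

which contradicts the choice of $y$. $\square$

Note that $y$ may lie in a different piece than $x$. We next show that a single perturbation removes all nonregular pieces at once. This does not require LMP.

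**Lemma 3.6** *Let $z$ lie in the relative interior of $\operatorname{conv}K$. Let $w$ be sufficiently close to $Bz$ and outside all those subspaces $B(\operatorname{span}K_j)$ that differ from $\mathbb R^p$. Then, for all sufficiently large $\alpha$, the system*

$$d\in K_j,\qquad \tau>0,\qquad Ad+\tau\alpha e\le0,\qquad Bd+\tau w=0 \tag{8}$$

*is solvable only if $K_j$ is regular.*

**Proof:** If (R2) fails, then (8) has no solution by the choice of $w$.

Suppose that (R2) holds. Then the convex cone $B(\operatorname{conv}K)$ has dimension $p$. Its interior contains $Bz$, and hence $w$. A solution of (8) would put $-w$ into this cone. The origin would then be an interior point, which gives (R1).

Finally, for each $j$ violating (R3), take $\lambda^j,\mu^j$ from Lemma 2.2(b) with $Q=K_j$. For large $\alpha$, all the numbers $\alpha e^T\lambda^j+w^T\mu^j$ are positive. A solution of (8) would give

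$$0\ge(\lambda^j)^T(Ad+\tau\alpha e)+(\mu^j)^T(Bd+\tau w)\ge\tau(\alpha e^T\lambda^j+w^T\mu^j)>0,$$

which is impossible. $\square$

Such vectors $w$ exist, since a finite union of proper subspaces has empty interior. Fix $w$ and $\alpha$ as in the lemma. Every smooth function $\rho\ge0$ with $\rho(0)=0$ has $\nabla\rho(0)=0$, and so it defines a realization

$$g(x):=Ax+\rho(x)\,\alpha e,\qquad h(x):=Bx+\rho(x)\,w. \tag{9}$$

We can now prove the main theorem.

**Theorem 3.7** *Let $K$ satisfy LMP. A set $T$ equals $\mathcal T_X(0)$ for some realization of $(A,B)$ if and only if $T$ is a closed cone with*

$$\mathcal R\subseteq T\subseteq\mathcal L .$$

*Each such cone is attained by a $C^\infty$ realization. The least one, $\mathcal R$, is attained by the quadratic realization (9) with $\rho(x)=\|x\|^2$.*

**Proof:** Take any realization. We already know that $\mathcal T_X(0)$ is a closed cone contained in $\mathcal L$. Let $K_j$ be regular, and let $d\in\mathcal L_j$ satisfy $Ad<0$. Then $\tau d\in K^\#$ and $h(\tau d)=o(\tau)$ as $\tau\downarrow0$. Lemma 3.5 gives points $y^\tau\in K$ with

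$$h(y^\tau)=0,\qquad y^\tau=\tau d+o(\tau).$$

Since $g(y^\tau)=\tau Ad+o(\tau)<0$ for small $\tau$, we obtain $d\in\mathcal T_X(0)$. By (R3) and convexity, such directions $d$ are dense in $\mathcal L_j$. Hence $\mathcal R\subseteq\mathcal T_X(0)$.

For the converse, let $Z\subseteq\mathcal L$ be a closed cone. There is a $C^\infty$ function $\rho\ge0$ whose zero set is exactly $Z$, see [10, Theorem 2.29]. Consider the realization (9). All points of $Z$ are feasible. Any other feasible point $x$ solves (8) with $d=x$ and $\tau=\rho(x)$, so it lies in a regular piece. Therefore

$$Z\subseteq X\subseteq Z\cup\bigcup_{K_j\text{ regular}}(X\cap K_j).$$

Taking tangent cones and using the first part, we get $\mathcal T_X(0)=Z\cup\mathcal R$. The choice $Z=T$ realizes $T$. The choice $Z=\{0\}$, $\rho(x)=\|x\|^2$ realizes $\mathcal R$. $\square$

In particular, under LMP the cone $\mathcal R$ does not depend on how $K$ is split into pieces. The hypothesis of the theorem is also necessary for its conclusion to hold for all data.

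**Theorem 3.8** *The inclusion $\mathcal R\subseteq\mathcal T_X(0)$ holds for all $(A,B)$ and all their realizations if and only if $K$ satisfies LMP.*

**Proof:** Only necessity remains. Let $\ell$ and $y$ violate Definition 3.1. Then $y\ne0$, since a local minimum of $\ell$ at the vertex of a cone is global. Scaling $y$ shows that $\ell(y)=0$. The function $\ell$ is negative somewhere on $K$, and positive somewhere on a piece $K_j$ containing $y$.

Write the cone generated by a small cube centered at $y$ as $\{d\mid Ad\le0\}$, with $Ay<0$. If the cube is small enough, then $\ell\ge0$ on the intersection of this cone with $K$. Let $Bd:=\ell(d)$. Then $K_j$ is regular and $y\in\mathcal R$. However, the realization $g(x)=Ax$, $h(x)=\ell(x)+\|x\|^2$ has $X=\{0\}$. $\square$

Regularity also has a meaning for each individual program, in the spirit of Robinson's stability theorem [17].

**Corollary 3.9** *Let $K$ satisfy LMP, and fix any realization. A regular piece exists if and only if there is $M>0$ such that the system*

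$$x\in K,\qquad g(x)\le a,\qquad h(x)=b,\qquad\|x\|\le M\|(a,b)\|$$

*is solvable for all sufficiently small $(a,b)$.*

**Proof:** Let $K_j$ be regular. By (R3), there is $d\in K_j$ with $Bd=0$ and $Ad\le-(4\gamma\|A\|+2)e$. Put $\varepsilon:=\|(a,b)\|$. For small $\varepsilon$, Lemma 3.5 gives $y\in K$ with $h(y)=b$ and $\|y-\varepsilon d\|\le4\gamma\varepsilon$. Then $g(y)\le-2\varepsilon e+o(\varepsilon)\le a$, so $M=\|d\|+4\gamma$ will do.

Conversely, let $x^\tau$ solve the system for $(a,b)=-\tau(\alpha e,w)$. As $\tau\downarrow0$, the vectors $x^\tau/\tau$ have an accumulation point $d$ in some piece $K_j$. It satisfies $Ad+\alpha e\le0$ and $Bd+w=0$. By Lemma 3.6, $K_j$ is regular. $\square$

### 3.2 The Weakest Pointwise Conditions of Abadie and Guignard Type

From here until the end of Section 4, $K$ is the sparse cone (6).

**Theorem 3.10** *Let $x^*$ be feasible for (1).*

*(a) A branch $S$ is regular if and only if $BC=\mathbb R^p$, $\operatorname{rank}B_S=p$, and some $d\in C_S$ satisfies $Ad<0$, $Bd=0$. The least tangent cone $\mathcal R$ is given by (4) if $BC=\mathbb R^p$, and equals $\{0\}$ otherwise.*

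*(b) The Abadie condition holds for all realizations if and only if $\mathcal R=\mathcal L$.*

*(c) The Guignard condition holds for all realizations if and only if $\mathcal R^\circ=\mathcal L^\circ$.*

**Proof:** If $|I|<\kappa$, then $\operatorname{conv}K=C$, and the description of regular branches is Definition 3.3. If $|I|=\kappa$, then $K=\mathbb R^I$, and both (R1) and $BC=\mathbb R^p$ follow from (R2).

Assume now that $BC=\mathbb R^p$, so that $B$ has rank $p$. Extending the columns of $B_J$ to a spanning set requires exactly $p-\operatorname{rank}B_J$ further columns of $B$. Hence a set $J\supseteq I$ is contained in a branch of rank $p$ if and only if $|J|+p-\operatorname{rank}B_J\le\kappa$. The set under the closure in (4) is thus the union of the sets $\{d\in\mathcal L_S\mid Ad<0\}$ over the regular branches $S$. Each of these is dense in $\mathcal L_S$, which proves (4).

The remaining statements follow from Proposition 3.2 and Theorem 3.7. $\square$

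Every pointwise sufficient condition for the Abadie or Guignard condition must therefore imply the condition in (b) or (c), respectively.

## 4 Stationarity Conditions

Let $c=\nabla f(x^*)$ and $S\supseteq I$. We say that $\mathrm{KKT}(S)$ holds if there are $\lambda\ge0$ and $\mu$ such that

$$(c+A^T\lambda+B^T\mu)_i\ \begin{cases}\ge0&\text{for }i\in S\cap(P\setminus I),\\=0&\text{for all other }i\in S.\end{cases}$$

By Lemma 2.2(a), this is equivalent to $-c\in\mathcal L_S^\circ$. Three choices of $S$ give familiar concepts:

* $\mathrm{KKT}(I)$ is M-stationarity in the sense of [5].
* For $S=\{i\mid y_i^*=0\}$, it is S-stationarity of a feasible pair $(x^*,y^*)$ of the reformulation (2), see [5].
* $\mathrm{KKT}(\{1,\dots,n\})$ is the KKT system of (1) without the cardinality constraint.

**Theorem 4.1** *Let $x^*$ be feasible for (1). For any vector $c$, the following are equivalent:*

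*(a) $c$ is admissible;*

*(b) $c^Td\ge0$ for all $d\in\mathcal R$;*

*(c) $\mathrm{KKT}(S)$ holds for every regular branch $S$;*

*(d) $x^*$ is a strict local minimizer of a problem (1) with first-order data $(c,A,B)$ in which $f,g,h$ are polynomials of degree at most two.*

*In particular, (c) holds at every local minimizer of (1), with no constraint qualification.*

**Proof:** We translate $x^*$ to the origin. Theorem 3.7 shows that (a) implies (b), and Lemma 2.2(a) shows that (b) implies (c). Clearly (d) implies (a).

Assume (c), with multipliers $(\lambda^S,\mu^S)$. Take the realization (9) with $\rho(x)=\|x\|^2$, and let $f(x):=c^Tx+\beta\|x\|^2$. By Lemma 3.6, every feasible $x\neq0$ lies in $C_S$ for a regular branch $S$. Hence

$$f(x)\ge f(x)+(\lambda^S)^Tg(x)+(\mu^S)^Th(x)\ge\big(\beta+\alpha e^T\lambda^S+w^T\mu^S\big)\|x\|^2 .$$

There are finitely many branches, so the right-hand side is positive for large $\beta$. This proves (d). $\square$

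We obtain the weakest pointwise constraint qualifications for the two stationarity concepts of [5].

**Corollary 4.2** *(a) M-stationarity is necessary for local optimality of $x^*$ in (1), for all realizations and all $C^1$ objectives, if and only if some branch is regular or $\mathcal L_I=\{0\}$.*

*(b) Let $(x^*,y^*)$ be feasible for the reformulation (2), and put $S:=\{i\mid y_i^*=0\}$. S-stationarity is necessary for local optimality of $(x^*,y^*)$, for all realizations and all $C^1$ objectives $f(x)$, if and only if Robinson's constraint qualification holds on $C_S$ or $\mathcal L_S=\{0\}$.*

**Proof:** (a) By Theorem 4.1, the property is equivalent to $\mathcal R^\circ\subseteq\mathcal L_I^\circ$. If a branch $S$ is regular, then $\mathcal L_I\subseteq\mathcal L_S\subseteq\mathcal R$, and the inclusion holds. Otherwise $\mathcal R=\{0\}$, and the inclusion means $\mathcal L_I=\{0\}$.

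(b) Every feasible pair $(x,y)$ near $(x^*,y^*)$ has $\operatorname{supp}x\subseteq S$. Conversely, $(x,y^*)$ satisfies (2) whenever $\operatorname{supp}x\subseteq S$. Local optimality of $(x^*,y^*)$ is thus local optimality in (5) with the single convex piece $C_S$. For this cone, regularity is Robinson's constraint qualification. By Theorem 3.7, the least tangent cone is $\mathcal L_S$ if it holds, and then $\mathrm{KKT}(S)$ is necessary. If it fails, Lemma 3.6 gives a realization with $X=\{0\}$. Every $c$ then occurs, and $\mathrm{KKT}(S)$ holds for all $c$ exactly when $\mathcal L_S=\{0\}$. $\square$

In many cases, the condition of Theorem 4.1 collapses to a single linear system. Recall that $s=\kappa-|I|$, that $\delta=p-\operatorname{rank}B_I$, and that $m$ counts the active components of $g$. Sign constraints do not contribute to $m$.

**Theorem 4.3** *Let $x^*$ be feasible for (1).*

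*(a) If $BC\neq\mathbb R^p$ or $s<\delta$, then every $c$ is admissible.*

*(b) If $BC=\mathbb R^p$, $m=0$ and $s=\delta$, then $c$ is admissible if and only if $\mathrm{KKT}(I)$ holds.*

*(c) Suppose that $BC=\mathbb R^p$, that some $d\in C$ satisfies $Ad<0$, $Bd=0$, and that $s>\delta+m$. Then $c$ is admissible if and only if $\mathrm{KKT}(\{1,\dots,n\})$ holds.*

*For $m=0$, these cases are exhaustive.*

**Proof:** Put $N_J:=\ker B\cap\mathbb R^J$ and $\nu(d):=\dim N_{J(d)}-\dim N_I\ge0$. Since $\dim N_J=|J|-\operatorname{rank}B_J$, the last inequality in (4) reads

$$\nu(d)\le s-\delta .$$

In case (a), this gives $\mathcal R=\{0\}$. In case (b), a vector $d\in\ker B$ has $\nu(d)=0$ if and only if $d\in N_I$, so $\mathcal R=N_I=\mathcal L_I$. Both statements now follow from Theorem 4.1.

In case (c), the KKT system implies $c^Td\ge0$ on $\mathcal R$. Suppose that it fails. Then some $d\in C$ satisfies $Ad\le0$, $Bd=0$ and $c^Td<0$. Adding a small multiple of the direction from the hypothesis, we may assume $Ad<0$. Among all $d\in C$ with

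$$Ad<0,\qquad Bd=0,\qquad c^Td<0,$$

choose one with $|J(d)|$ minimal.

If $\nu(d)>m+1$, then the subspace $\{z\in N_{J(d)}\mid Az=0,\ c^Tz=0\}$ has larger dimension than $N_I$. It therefore contains a vector $z\notin\mathbb R^I$. Move from $d$ along $z$ or $-z$ until a first component in $J(d)\setminus I$ vanishes. The new vector lies in $C$, satisfies the same three conditions, and contradicts minimality. Hence $\nu(d)\le m+1\le s-\delta$. Thus $d\in\mathcal R$, and $c$ is not admissible. $\square$

The next example lies outside the reach of the pointwise criteria quoted in the introduction.

**Example 4.4** Let $n=4$, $\kappa=2$, $P=\{1,2,3,4\}$, $x^*=0$, $m=0$, and

$$B=(0,\,1,\,-1,\,0),\qquad c=-e_1 .$$

All branches except $\{1,4\}$ are regular, and

$$\mathcal R=\mathbb R_+e_1\cup\mathbb R_+e_4\cup\mathbb R_+(e_2+e_3),\qquad \mathcal L=\operatorname{cone}\{e_1,e_4\}\cup\mathbb R_+(e_2+e_3).$$

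The two cones have the same polar, so the Guignard condition holds for every realization. Since $c^Te_1<0$, the origin is never a local minimizer.

On the other hand, CC-MFCQ fails. Robinson's constraint qualification holds only on the branch $\{2,3\}$, where the KKT conditions are satisfied. Hence the Fritz John conditions hold on every branch.

Every descent direction in $\mathcal L$ is a limit of points in the relative interior of $\operatorname{cone}\{e_1,e_4\}$, where $\pm B^T$ are normal to $K$. So there are nonzero abnormal multipliers in each descent direction, and the directional criterion of [7] fails too. Finally, $h(x)=x_2-x_3+\|x\|^2$ has tangent cone $\mathcal R\neq\mathcal L$. For this realization, every condition that implies the Abadie condition is violated. $\Diamond$

**Remark 4.5** For rational data with $m=0$, Theorem 4.3 decides admissibility in polynomial time by rank computations and linear programming. For general $m$, the problem is coNP-complete. Indeed, a regular branch violating its KKT system can be verified by linear programming. For hardness, let $x^*=0$, $P=\{1,\dots,n\}$, $p=0$ and $c=-e$, and let $-A$ be the element–set incidence matrix of a set cover instance. The regular branches are the covers by $\kappa$ sets, and $c$ is admissible if and only if there is none.

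## 5 Comparison with MPCCs

Cardinality and complementarity constraints on nonnegative variables both restrict the support of a vector. Among all such restrictions, our formula singles out the cardinality constraint.

**Proposition 5.1** *Let $\Delta$ be a family of subsets of $\{1,\dots,n\}$ that contains all singletons and is closed under taking subsets. Then $K=\{x\ge0\mid\operatorname{supp}x\in\Delta\}$ satisfies LMP if and only if $\Delta=\{S\mid|S|\le k\}$ for some $k\le n$.*

**Proof:** Sufficiency is contained in Proposition 3.2. Assume LMP. Let $S\in\Delta$ be nonmaximal, and put $E:=\{i\notin S\mid S\cup\{i\}\in\Delta\}\ne\emptyset$. The function

$$\ell(x):=\sum_{i\in E}x_i-\sum_{i\notin S\cup E}x_i$$

has a local minimizer on $K$ at the indicator vector of $S$, and it is not constant nearby. Hence $\ell(e_i)\ge0$ for all $i$, so $E$ is the whole complement of $S$.

Consequently, any element of a largest member of $\Delta$ can be exchanged for any index outside it. Repeated exchanges show that $\Delta$ contains all sets of that size. $\square$

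For MPCCs, no other formula can take the place of (4), because a least tangent cone may not exist. To locate the boundary, we consider partitioned cardinality constraints, cf. [3]. Let $N_1,\dots,N_q$ be disjoint index sets whose union contains $P$. Replace the cardinality constraint in (1) by

$$\|x_{N_k}\|_0\le\kappa_k,\qquad\text{where }1\le\kappa_k<|N_k|\quad(k=1,\dots,q).$$

The local cone $K$ at $x^*$ is a product of sparse cones and a linear space. Call a block *critical* if its bound is inactive at $x^*$ and it contains an index $i\in P$ with $x_i^*=0$. A pair of complementary variables is a block with $|N_k|=2$, $\kappa_k=1$ and $N_k\subseteq P$. It is critical exactly when it is biactive.

**Theorem 5.2** *For partitioned cardinality constraints, the tangent cones of the realizations have a least member for every $(A,B)$ if and only if at most one block is critical. If two blocks are critical, then there are data with $p=1$ for which the set of admissible vectors is not convex.*

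**Proof:** Suppose that at most one block is critical. The cone of a noncritical block is a finite union of subspaces. Hence $K$ is a finite union of cones $K^0\times V_l$. Here $K^0$ is the cone of the critical block, omitted if there is none, and the $V_l$ are subspaces.

A linear function with a local minimizer on $K^0\times V_l$ vanishes on $V_l$. Thus each of these cones satisfies LMP and has a least tangent cone $\mathcal R_l$. Every realization therefore satisfies $\bigcup_l\mathcal R_l\subseteq\mathcal T_X(0)$.

Let $z^0$ lie in the relative interior of $\operatorname{conv}K^0$. Then $(z^0,0)$ lies in the relative interior of $\operatorname{conv}(K^0\times V_l)$ for every $l$. Hence one pair $(w,\alpha)$ serves in Lemma 3.6 for all $l$. The corresponding quadratic realization has tangent cone $\bigcup_l\mathcal R_l$.

Now let blocks 1 and 2 be critical, with unused cardinalities $s_1,s_2\ge1$. Block $k$ has at least $s_k+1$ coordinates that vanish at $x^*$. Among them, choose a sign-constrained coordinate $u_k$, a second coordinate $v_k$, and $s_k-1$ further ones. Denote the further coordinates of both blocks by $\zeta_l$. Let $(A,B)$ be the data of the linear constraints

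$$u_1+u_2\le v_1+v_2,\qquad v_1+v_2\le\zeta_l\ \text{ for all }l,\qquad u_1-u_2=0 .$$

Consider the polygonal path along which $(u_1,v_1,u_2,v_2)$ passes through

$$(\tfrac12,0,0,1),\quad(0,0,0,1),\quad(0,1,0,0),\quad(0,1,\tfrac12,0),$$

with all $\zeta_l=2$ and all other coordinates zero. This path lies in $K$. Along it, $Ad\le-e/2$ and $v_1+v_2=1$, while $Bd$ goes from $1/2$ to $-1/2$. Take any realization and scale the path by a small $\tau>0$. Then $g<0$ on the scaled path and $h$ changes sign, so it contains a feasible point. By compactness,

$$\mathcal T_X(0)\text{ contains a direction with }v_1+v_2=1. \tag{10}$$

For $\theta>0$, consider the particular realization

$$g(x)=Ax,\qquad h(x)=u_1-u_2+v_2^3-\theta^3v_1^3 .$$

Suppose that a feasible point has $u_1>0$. Then $v_1+v_2>0$ and all $\zeta_l>0$. The bound of block 1 forces $v_1=0$. Hence $v_2>0$, and the bound of block 2 forces $u_2=0$. This gives $h>0$, a contradiction. In the same way, $u_2>0$ gives $h<0$. So all feasible points satisfy $u_1=u_2=0$ and $v_2=\theta v_1$.

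A least tangent cone would have to satisfy $v_2=\theta v_1$ for both $\theta=1/2$ and $\theta=2$. This contradicts (10). Moreover, these two realizations show that the gradients of $v_1-2v_2$ and of $v_2-2v_1$ are admissible. By (10), their sum is not. $\square$

With two biactive complementarity pairs, the strongest first-order condition therefore need not have the form "$c^Td\ge0$ on a cone". This difference between the two problem classes does not depend on the reformulation (2).

We finally revisit the difference found in [5]. Consider an MPCC with constraints $g\le0$, $h=0$ and $G_i\ge0$, $H_i\ge0$, $G_iH_i=0$ at a feasible point. Let $V$ be the common kernel of the derivatives of $h$ and of those active $G_i,H_i$ whose partner is positive. Let $\mathcal E$ be the indexed family of linear forms on $V$ given by $-\nabla g_i$ for active $g_i$ and by $\nabla G_i,\nabla H_i$ for biactive $i$. The standard linearization cone is

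$$\mathcal L^{NLP}=\{d\in V\mid a(d)\ge0\ \ \forall a\in\mathcal E\}.$$

The cone $\mathcal L^{MPCC}$ additionally requires $(\nabla G_i^Td)(\nabla H_i^Td)=0$ for biactive $i$. The *intersection property* [5, 6] says that these two cones have the same polar. It makes MPCC-GCQ equivalent to the standard Guignard condition, so that local minimizers satisfying MPCC-GCQ are S-stationary. Sufficient conditions in terms of multiplier signs are given in [2, 16].

The *components* of $\mathcal E$ are the classes of the finest partition whose linear spans form a direct sum. They are the connected components of the associated matroid and can be found by Gaussian elimination. Put $\sigma(d):=\{a\in\mathcal E\mid a(d)\neq0\}$ for $d\in V$. The inclusion-minimal nonempty sets $\sigma(d)$ are the cocircuits of this matroid. Two distinct members of $\mathcal E$ lie in the same component if and only if some cocircuit contains both, see [13].

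**Theorem 5.3** *The following statements are equivalent:*

*(a) For every biactive $i$, the forms $\nabla G_i$ and $\nabla H_i$ lie in different components of $\mathcal E$.*

*(b) The intersection property holds, and it continues to hold when any members of $\mathcal E$ are replaced by their negatives.*

**Proof:** The cone $\operatorname{conv}\mathcal L^{MPCC}$ is finitely generated and hence closed. So the intersection property says that each $d\in\mathcal L^{NLP}$ is a sum of elements of $\mathcal L^{MPCC}$.

Assume (a), which is unaffected by sign changes, and let $d\in\mathcal L^{NLP}$. Since the spans of the components form a direct sum, there is, for each component, a vector $d^k\in V$ at which its forms take the same values as at $d$ and all other forms vanish. By (a), $d^k\in\mathcal L^{MPCC}$. All forms vanish at $d-\sum_kd^k$, so this vector lies in $\mathcal L^{MPCC}$ as well. This proves (b).

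If (a) fails, then some cocircuit $\sigma(d)$ contains both forms of a biactive pair. Change signs so that $d\in\mathcal L^{NLP}$. Suppose that $d=\sum_kd^k$ with $d^k\in\mathcal L^{MPCC}$. Nonnegativity gives $\sigma(d^k)\subseteq\sigma(d)$, and complementarity makes this inclusion strict. By minimality, every $\sigma(d^k)$ is empty. This contradicts $\sigma(d)\neq\emptyset$. $\square$

Under MPCC-LICQ, all components are singletons. In the reformulation (2) with $x\ge0$, the forms in $x$ and the forms in $y$ lie in different components, which is the separability used in [5]. Theorem 5.3 contains both cases. It shows that such a splitting is the only mechanism for the intersection property that is insensitive to signs.

## 6 Final Remarks

For one cardinality constraint with arbitrary sign constraints, the cone $\mathcal R$ describes everything that first derivatives at a point force on the tangent cone and on local minimizers.

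Two questions remain. First, Theorem 3.8 characterizes the cones $K$ for which our formula is valid, but we have characterized the mere existence of least tangent cones only for partitioned cardinality constraints. Second, constraints that are known to be linear can be absorbed into $K$. This restricts the realizations, but it may destroy LMP. It would be useful to know which linear side constraints still allow an explicit complete theory.
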